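\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hr}{_\textnormal{hr}}
\newcommand{\mrl}{_\textnormal{mrl}}

\begin{document}

\title{The restrictiveness of the mean residual life order and its transition to the hazard rate order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fried showed that, for two independent uniform points of the probability $n$-simplex, the first precedes the second in the hazard rate order with probability $2^{1-n}$, and asked about the mean residual life order. There the probability depends on the $n$ support points. We show that its infimum over all supports is $2^{1-n}$ and that its supremum is $1-\sum_{j=n}^{2n-2}1/j$. For equally spaced points it is asymptotic to a positive constant times $n^{-3/2}$. For gaps in geometric progression with ratio $q$, it has a positive limit if $q>1$, and decays at an explicit exponential rate if $q<1$; the hazard rate order is the endpoint $q=0$. For every support, we also give a determinant formula for the probability of dominating a fixed distribution with positive coordinates.
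\end{abstract}

\section{Introduction}

This work is about the probability that two random distributions on the same finite set of real numbers have ordered mean residual lives. Following Fried \cite{F1}, we measure the restrictiveness of a stochastic order $\preceq$ by $\PP(\Theta\preceq\Theta')$, where $\Theta,\Theta'$ are independent and uniform on the simplex $\Delta^n$ of probability vectors with $n$ coordinates. This probability is $1/n$ for the usual stochastic order and $1/n!$ for the likelihood ratio order \cite{F1}. For the hazard rate order, the main theorem of \cite{F2} reads
\begin{equation}\label{eq:fried}
\PP(\Theta\leq\hr\Theta')=2^{1-n}.
\end{equation}
Later, Cunden, Czartowski, Gramegna and de Oliveira Junior \cite{CCGO} treated comparability as a persistence problem and extended the value $1/n$ to all absolutely continuous exchangeable laws on $\Delta^n$. They also review the known results for majorization. The mean residual life order was left open in \cite[Section 7]{F2}, and we know of no later work on its restrictiveness. For background on these orders, see \cite{SS}.

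The mean residual life order depends on the positions of the support points, and the hazard rate order is one of its limiting cases. We can therefore answer Fried's question in a form that has (\ref{eq:fried}) as an endpoint. Our starting point is that, when the support is read from right to left, a multiple of the difference of the two mean residual lives is a martingale. Its mean overshoot below zero satisfies an exact identity.

To turn this into asymptotics we adapt the method of Denisov, Sakhanenko and Wachtel \cite{DSW1,DSW2}, who related the persistence probability of a walk with independent increments to its mean overshoot. Our increments are dependent, so we prove the estimates that we need. In the exponential regime we compare with the autoregressive sequence whose first passage problem was solved by Larralde \cite{L}.

Section \ref{sec:main} states the results and Section \ref{sec:pre} sets up the notation. Section \ref{sec:mrl} contains the results for fixed $n$. Sections \ref{sec:sub} and \ref{sec:exp} treat supports of subexponential and of exponential growth.

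\section{Main results}\label{sec:main}

A \emph{support} is a vector $x=(x_1,\ldots,x_n)$ with $x_1<\cdots<x_n$ and $n\geq2$. Let $\theta\in\Delta^n$ have positive coordinates, let $X$ take the value $x_i$ with probability $\theta_i$, and put
$$\bar\theta_i=\sum_{j=i}^n\theta_j,\qquad v_i(\theta)=\E[X\mid X\geq x_i].$$
The mean residual life order \cite[Section 2.A]{SS} compares the functions $t\mapsto\E[X-t\mid X>t]$ pointwise on $(-\infty,x_n)$. Thus $\theta\leq\mrl\theta'$ if and only if $v_i(\theta)\leq v_i(\theta')$ for all $i$. Throughout, $\Theta,\Theta'\sim\mathcal U(\Delta^n)$ are independent and
$$p(x)=\PP(\Theta\leq\mrl\Theta').$$

For $q\geq0$, with the convention $0^0=1$, write $\theta\leq_q\theta'$ if
$$\sum_{j=i+1}^nq^{j-i-1}\frac{\bar\theta_j}{\bar\theta_i}\leq\sum_{j=i+1}^nq^{j-i-1}\frac{\bar\theta'_j}{\bar\theta'_i},\qquad 1\leq i<n.$$
Then $\leq_0$ is the hazard rate order. For $q>0$, $\leq_q$ is the mean residual life order on a support with gaps $x_{i+1}-x_i=q^i$, since the left-hand side equals $q^{-i}(v_i(\theta)-x_i)$. In particular, $\leq_1$ is the mean residual life order on $\{1,\ldots,n\}$.

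For $0\leq q<1$, let $z(q)$ be the solution in $(1,1/q)$ of
\begin{equation}\label{eq:z}
(z-1)\prod_{j=1}^\infty\frac{1-q^{2j}z}{1-q^{2j-1}z}=1,
\end{equation}
where $1/0=\infty$. The left-hand side is jointly continuous in $(q,z)$ and increases strictly from $0$ to $\infty$ on this interval. Hence $z(q)$ is well defined and continuous, and $z(0)=2$. Our extension of (\ref{eq:fried}), which is its first line, is the following.

\begin{theorem}\label{thm:q}
There is a constant $\kappa\in(0,\infty)$, and for each $q>1$ a constant $c(q)>0$, such that for fixed $q$ and $n\to\infty$,
$$\PP(\Theta\leq_q\Theta')=\begin{cases}
2^{1-n}&\textnormal{if }q=0,\\
z(q)^{-n+o(n)}&\textnormal{if }0<q<1,\\
\big(\kappa\sqrt{12/\pi}+o(1)\big)\,n^{-3/2}&\textnormal{if }q=1,\\
c(q)+o(1)&\textnormal{if }q>1.
\end{cases}$$
\end{theorem}

The constant $\kappa$ is the expectation in (\ref{eq:kappa}). By the third line, on $\{1,\ldots,n\}$ with $n$ large the mean residual life order is more restrictive than the usual stochastic order, by a factor of order $\sqrt n$.

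The next two theorems hold for every support. The second is the analogue of the product formula for $\PP(\Theta\geq\hr\theta)$ that was asked for in \cite[Section 7]{F2}. It is similar in form to Steck's determinant for uniform order statistics \cite{St}.

\begin{theorem}\label{thm:range}
For every support $x$ with $n\geq2$ points,
$$2^{1-n}\leq p(x)\leq1-\sum_{j=n}^{2n-2}\frac1j.$$
Both bounds are sharp: they are the limits of $\PP(\Theta\leq_q\Theta')$ as $q\to0$ and as $q\to\infty$, respectively.
\end{theorem}

\begin{theorem}\label{thm:det}
Let $x$ be a support and let $\theta\in\Delta^n$ have positive coordinates. Let $A$ be the upper triangular matrix with entries
$$A_{ki}=\prod_{j=i+1}^n\frac{x_j-x_k}{v_i(\theta)-x_k},\qquad1\leq k\leq i\leq n-1,$$
and let $J$ be the all-ones matrix of the same size. Then
$$\PP(\Theta\geq\mrl\theta)=\frac{\det(A-J)}{\det A}.$$
\end{theorem}

The exponent $3/2$ and the constant $\kappa$ survive a smooth change of scale.

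\begin{theorem}\label{thm:smooth}
Let $\varphi\in C^1[0,1]$ satisfy $\varphi'>0$ on $[0,1]$, and let $\sigma^2=\int_0^1\varphi^2-\big(\int_0^1\varphi\big)^2$. Then
$$p\big(\varphi(1/n),\varphi(2/n),\ldots,\varphi(1)\big)\sim\frac{\kappa\,\varphi'(1)}{\sqrt\pi\,\sigma}\,n^{-3/2}.$$
\end{theorem}

Our last theorem concerns supports that grow by the addition of points on the left. Given $0=a_1<a_2<\cdots$, put
\begin{equation}\label{eq:def}
p_n=p(-a_n,\ldots,-a_1),\qquad\bar a_n=\frac1n\sum_{k=1}^na_k,\qquad B_n^2=\sum_{k=1}^n(a_k-\bar a_n)^2.
\end{equation}

\begin{theorem}\label{thm:nested}
Fix a sequence $0=a_1<a_2<\cdots$ and let $\Lambda_n=\sum_{k=2}^n\big((a_k-\bar a_k)/B_k\big)^3$.
\begin{enumerate}
\item[(i)] $p_n\to0$ if and only if $B_n\to\infty$.
\item[(ii)] Suppose that $B_n\to\infty$ and $B_n/B_{n+1}\to1$. If $\Lambda_n$ is bounded, then $B_np_n$ has a finite positive limit. Otherwise,
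$$\log(B_np_n)\sim\frac{\Lambda_n}{2\sqrt\pi}.$$
\item[(iii)] If $B_n/B_{n+1}\to q\in[0,1)$, then $p_n^{1/n}\to1/z(q)$.
\end{enumerate}
\end{theorem}

For example, if $a_k=(k-1)^\gamma$ with $\gamma>0$, then the terms of $\Lambda_n$ are $O(k^{-3/2})$, so $p_n$ is asymptotic to a positive multiple of $n^{-\gamma-1/2}$. If $a_k=e^{k^\beta}-e$ with $0<\beta<1$, then the terms are asymptotic to $(2\beta k^{\beta-1})^{3/2}$, so $B_np_n$ is bounded exactly when $\beta<1/3$. The same threshold appears in a sufficient condition for weighted random walks in \cite[Example 14]{DSW1}.

\section{Preliminaries}\label{sec:pre}

The letter $C$ denotes positive absolute constants that may change from line to line. We write $\E[H;G]=\E[H\mathbf 1_G]$ and $t^\pm=\max\{\pm t,0\}$.

The probability $p(x)$ is unchanged by increasing affine maps of the support. We therefore describe $x$ by $a_k=x_n-x_{n+1-k}$, continue this sequence in any increasing way, and use the notation (\ref{eq:def}), so that $p(x)=p_n$. We set $p_1=1$ and
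$$d_k=a_{k+1}-a_k,\qquad y_k=a_k-\bar a_k,\qquad\ell_k=y_k+d_k=a_{k+1}-\bar a_k.$$
The updating formulas for a mean and a variance give
\begin{equation}\label{eq:update}
y_{k+1}=\frac{k}{k+1}\ell_k,\qquad B_{k+1}^2-B_k^2=\frac k{k+1}\ell_k^2=\frac{k+1}ky_{k+1}^2.
\end{equation}

Let $E_1,E_2,\ldots$ be independent standard exponential variables, $S_k=E_1+\cdots+E_k$ and $R_k=S_k/S_{k+1}$. The following facts are standard (cf.\ \cite[Chapter V]{D}). We may take $\Theta_{n+1-k}=E_k/S_n$. The vector $(E_1,\ldots,E_k)/S_k$ is independent of $S_k$. The $R_k$ are independent, and $\PP(R_k\leq r)=r^k$ for $0\leq r\leq1$. Primes refer to an independent copy, and $\F_k=\sigma(R_j,R_j':j<k)$.

We use two classical results. The first is Harris' inequality \cite{H}. The second follows from Prokhorov's invariance principle \cite{P} and the reflection principle.

\begin{lemma}\label{lem:harris}
Let $G,H$ be bounded functions of finitely many independent real random variables. Suppose that, in each variable, they are both nondecreasing or both nonincreasing. Then $\E[GH]\geq\E[G]\,\E[H]$.
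\end{lemma}

\begin{lemma}\label{lem:fclt}
Consider a triangular array whose $n$th row consists of independent centered variables with total variance $s_n^2$ and with fourth moments summing to $o(s_n^4)$. The probability that all partial sums of the row, including the empty one, are at least $-ws_n$ converges, uniformly in $w\in\R$, to
$$\Psi(w)=\sqrt{2/\pi}\int_0^{w^+}e^{-t^2/2}\,dt.$$
\end{lemma}

\section{The mean residual life order}\label{sec:mrl}

\begin{definition}
Let
$$Y_k=\frac1{S_k}\sum_{j=1}^k(a_k-a_j)E_j,\qquad L_k=Y_k+d_k,\qquad\tau=\inf\{k:Y_k>Y'_k\}.$$
\end{definition}

Note that $0\leq Y_k\leq a_k$, $\E Y_k=y_k$ and $\E L_k=\ell_k$.

\begin{lemma}\label{lem:rec}
We have $Y_1=0$, $Y_{k+1}=R_kL_k$ and $p_n=\PP(\tau>n)$. Moreover, $p_{k+1}\geq p_k/2$.
\end{lemma}

\begin{proof}
The recursion follows from $S_{k+1}Y_{k+1}=S_kY_k+d_kS_k$. The formula for $p_n$ follows from $Y_k=v_{n+1-k}(\Theta)-x_{n+1-k}$. Finally, the events $\{\tau>k\}$ and $\{R_k\leq R'_k\}$ are independent, and together they imply $\tau>k+1$.
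\end{proof}

In this notation, $\Theta\leq\hr\Theta'$ means that $R_k\leq R_k'$ for all $k<n$, which recovers (\ref{eq:fried}).

\begin{proof}[Proof of Theorem \ref{thm:range}]
The lower bound follows from Lemma \ref{lem:rec}. It reflects the classical implication from $\leq\hr$ to $\leq\mrl$. For the upper bound, we have $Y_2'/Y_2=R_1'/R_1$, and for $2\leq k<\tau$,
$$\frac{Y'_{k+1}}{Y_{k+1}}=\frac{R_k'}{R_k}\cdot\frac{Y_k'+d_k}{Y_k+d_k}\leq\frac{R_k'}{R_k}\cdot\frac{Y_k'}{Y_k}.$$
Hence $\tau>n$ implies
\begin{equation}\label{eq:prod}
R_1\cdots R_k\leq R_1'\cdots R_k',\qquad1\leq k<n.
\end{equation}
The $k$th inequality says that $(E_2'+\cdots+E'_{k+1})/E_1'\leq(E_2+\cdots+E_{k+1})/E_1$. Given $E_1,E_1'$, the two sides are the $k$th points of independent Poisson processes with rates $E_1'$ and $E_1$. The points of their superposition are independently unprimed with probability $E_1/(E_1+E_1')$, and this ratio is uniform on $[0,1]$.

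The first failure in (\ref{eq:prod}) occurs at $k$ exactly when the first $2k-2$ points form a Dyck word, with primed points as up-steps, and the next point is unprimed. This has probability
$$\frac1k\binom{2k-2}{k-1}\int_0^1s^k(1-s)^{k-1}ds=\frac1{2k-1}-\frac1{2k}.$$
The sum over $k<n$ is $\sum_{j=n}^{2n-2}1/j$, which gives the upper bound.

For sharpness, let $d_k/d_{k+1}=q$ for all $k$, and write
\begin{equation}\label{eq:unroll}
Y_{k+1}=\sum_{j=1}^kd_jR_j\cdots R_k.
\end{equation}
Then $Y_{k+1}/d_k\to R_k$ as $q\to0$, and $Y_{k+1}/d_1\to R_1\cdots R_k$ as $q\to\infty$. Ties between these limits and their primed copies have probability zero, so bounded convergence finishes the proof.
\end{proof}

Like the proofs in \cite{F2}, the next proof removes one coordinate at a time. To close the induction, we tilt the exponential variables by an affine function of the support.

\begin{proof}[Proof of Theorem \ref{thm:det}]
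Put $b_k=x_n-v_{n+1-k}(\theta)$. Then $0=b_1<\cdots<b_n$, and $b_k<a_k$ for $k\geq2$. Let
$$K_k=\Big\{t\in[0,\infty)^k:\ \sum_{j\leq i}(b_i-a_j)t_j\geq0\text{ for all }i\leq k\Big\}.$$
For an affine function $f$ that is positive on $[0,a_k]$, set
$$I_k(f)=\int_{K_k}\prod_{j=1}^kf(a_j)e^{-f(a_j)t_j}\,dt.$$
Then $I_1(f)=1$ and $I_n(1)=\PP(\Theta\geq\mrl\theta)$. As $K_k$ is a cone, $I_k(f)$ is unchanged when $f$ is multiplied by a positive number.

Let $k\geq2$. Over a point of $K_{k-1}$, the variable $t_k$ runs from $0$ to $\sum_{j<k}(b_k-a_j)t_j/(a_k-b_k)$. This upper limit is nonnegative because $b_k\geq b_{k-1}$. Put $f_k(a)=a_k-a$. Comparing values at $a_k$ and $b_k$ shows that
$$f(a)+f(a_k)\frac{b_k-a}{a_k-b_k}=\frac{f(b_k)}{f_k(b_k)}f_k(a).$$
Integrating out $t_k$ therefore gives
$$I_k(f)=I_{k-1}(f)-c_k\prod_{j<k}\frac{f(a_j)}{f(b_k)},\qquad\text{where }c_k=I_{k-1}(f_k)\prod_{j<k}\frac{f_k(b_k)}{f_k(a_j)}.$$
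The number $c_k$ does not depend on $f$. By induction,
$$I_k(f)=1-\sum_{i=2}^kc_i\prod_{j<i}\frac{f(a_j)}{f(b_i)}.$$
In particular, $I_n(1)=1-\sum_{i=2}^nc_i$. Applying the same formula to $I_{k-1}(f_k)$ and using the definition of $c_k$, we get
$$\sum_{i=2}^kc_i\prod_{j<i}\frac{a_k-a_j}{a_k-b_i}=1,\qquad2\leq k\leq n.$$
After reversing the indices, this system is $A(c_n,\ldots,c_2)^T=\mathbf1$. By the matrix determinant lemma, $I_n(1)=1-\mathbf1^TA^{-1}\mathbf1=\det(A-J)/\det A$.
\end{proof}

\begin{remark}\label{rem:small}
On $\{\tau>k\}$ we have $\PP(\tau=k+1\mid\F_k)=\frac12(L_k/L_k')^k$. For $a_k=k-1$ this gives $p_2=1/2$ and $p_3=1/3$. On $\{\tau>3\}$, the pair $(Y_3,Y_3')$ has density $2uv\,\alpha(v)(2\alpha(u)-\alpha(v))$ for $0<u<v<2$, where $\alpha(u)=1/\max\{1,u\}-1/2$. Integrating $\frac12((1+u)/(1+v))^3$ against it yields
$$p_4=\frac4{15}-\frac1{20}\log\frac32.$$
So, in contrast with the orders of \cite{F1,F2}, the restrictiveness need not be rational.
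\end{remark}

\section{Supports of subexponential growth}\label{sec:sub}

The first four lemmas of this section hold for every support. Define
$$M_k=k(Y_k-y_k),\qquad D_k=M_k'-M_k=k(Y'_k-Y_k),\qquad U_k=\E[D_k;\tau>k].$$
Thus $\tau$ is the first time at which $D_k<0$. Let $\xi_k=(k+1)R_k-k$. It has mean $0$ and variance $k/(k+2)$. Its fourth moment is bounded in $k$, because $|\xi_k|\leq1-2k\log R_k$ and $-k\log R_k$ is standard exponential. By Lemma \ref{lem:rec} and (\ref{eq:update}),
\begin{equation}\label{eq:incr}
M_{k+1}-M_k=\xi_kL_k=\xi_k\Big(\ell_k+\frac{M_k}k\Big).
\end{equation}
Hence $M$, $M'$ and $D$ are centered $(\F_k)$-martingales.

The indicator of $\{\tau>k\}$ is nonincreasing in every $R_j$ and nondecreasing in every $R'_j$. By Lemma \ref{lem:harris},
\begin{equation}\label{eq:harris}
\E[H;\tau>k]\geq p_k\,\E H
\end{equation}
for every bounded $\F_k$-measurable $H$ with the same monotonicity. This applies to $D_k^+$, $-M_k$, $M_k'$, $-L_k^2$, $-(M_k^+)^2$ and $-((M_k')^-)^2$.

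\begin{lemma}\label{lem:mom}
For $k\geq1$ we have $\E M_k^2=\frac k{k+1}B_k^2$, $\ \E L_k^2\leq2\ell_k^2$ and $\E D_k^+\geq B_k/10$.
\end{lemma}

\begin{proof}
The case $k=1$ is trivial, so let $k\geq 2$. The variable $M_k$ is independent of $S_k$, and
$$M_k\cdot\frac{S_k}k=\sum_{j\leq k}(\bar a_k-a_j)(E_j-1).$$
The right-hand side has second moment $B_k^2$ and fourth moment at most $9B_k^4$. Since $\E(S_k/k)^2=(k+1)/k$ and $\E(S_k/k)^4\geq1$, we obtain the first claim and $\E M_k^4\leq9B_k^4$.

The second claim follows from $\E L_k^2=\ell_k^2+\E M_k^2/k^2$ and $B_k^2\leq\sum_{j\leq k}(a_{k+1}-a_j)^2\leq(k\ell_k)^2$.

Finally, $\E D_k^2\geq B_k^2$ and $\E D_k^4\leq24B_k^4$. By symmetry and H\"older's inequality,
$$2\,\E D_k^+=\E|D_k|\geq(\E D_k^2)^{3/2}(\E D_k^4)^{-1/2}\geq B_k/5.$$
\end{proof}

The next lemma is the overshoot identity mentioned in the introduction.

\begin{lemma}\label{lem:over}
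We have $U_n=\E[-D_\tau;\tau\leq n]=\E[Y_\tau;\tau\leq n]$. In particular, $U_n$ is nondecreasing and $U_2=d_1/3$.
\end{lemma}

\begin{proof}
The first equality is $\E D_{\tau\wedge n}=0$. For the second, condition on $\F_k$ and $R_k$, and suppose that $\tau>k$. Then $Y_{k+1}\leq L_k\leq L_k'$, and $\tau=k+1$ means that $R'_k<Y_{k+1}/L_k'$. Given this event too, $Y_{k+1}'/Y_{k+1}$ has distribution function $r^k$ on $[0,1]$, hence mean $k/(k+1)$. So $-D_{k+1}=(k+1)(Y_{k+1}-Y'_{k+1})$ has conditional mean $Y_{k+1}$. Now sum over $k<n$. For $n=2$ we get $U_2=d_1\E[R_1;R_1'<R_1]=d_1/3$.
\end{proof}

\begin{lemma}\label{lem:two}
For $n\geq2$,
$$\frac{U_n}{CB_n}\leq p_n\leq\frac{10U_n}{B_n}\qquad\text{and}\qquad\E[D_n^2;\tau>n]\leq CU_nB_n.$$
\end{lemma}

\begin{proof}
By (\ref{eq:harris}) and Lemma \ref{lem:mom}, $U_n\geq p_n\E D_n^+\geq p_nB_n/10$.

Let $V_k=\E D_{\tau\wedge k}^2$. From (\ref{eq:incr}), the identity $L_k'=L_k+D_k/k$, (\ref{eq:harris}) and Lemma \ref{lem:mom},
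$$V_{k+1}-V_k\leq\E[L_k^2+(L_k')^2;\tau>k]\leq3\E[L_k^2;\tau>k]+\frac{2V_k}{k^2}\leq6\ell_k^2p_k+\frac{2V_k}{k^2}.$$
By (\ref{eq:update}), $\ell_k^2\leq4B_{k+1}(B_{k+1}-B_k)$. For $k<n$ we also have $p_k\leq2p_{k+1}\leq20U_n/B_{k+1}$. Therefore
$$V_{k+1}\leq(1+2/k^2)V_k+480\,U_n(B_{k+1}-B_k).$$
Since $V_1=0$ and $\prod_k(1+2/k^2)<\infty$, it follows that $\E[D_n^2;\tau>n]\leq V_n\leq CU_nB_n$. The lower bound on $p_n$ now follows from the Cauchy--Schwarz inequality $U_n^2\leq p_n\E[D_n^2;\tau>n]$.
\end{proof}

We follow the growth of $U_k$ through $T_k=\E Y_{\tau\wedge k}$.

\begin{lemma}\label{lem:T}
We have $U_k\leq T_k\leq U_k+a_kp_k$ and
$$0\leq T_{k+1}-T_k-p_k(y_{k+1}-y_k)\leq U_k/k^2.$$
\end{lemma}

\begin{proof}
By Lemma \ref{lem:over}, $T_k=U_k+\E[Y_k;\tau>k]$, which gives the first claim. Since $Y_k=y_k+M_k/k$ and $M$ is a martingale,
$$T_{k+1}-T_k=\E[Y_{k+1}-Y_k;\tau>k]=p_k(y_{k+1}-y_k)+\frac{\E[-M_k;\tau>k]}{k(k+1)}.$$
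By (\ref{eq:harris}), $0\leq\E[-M_k;\tau>k]=U_k-\E[M_k';\tau>k]\leq U_k$.
\end{proof}

In the next lemma the sequence $(a_k)$ may depend on $n$. The idea of cutting the path at an intermediate time and using the invariance principle afterwards is taken from \cite{DSW1}.

\begin{lemma}\label{lem:asy}
If $a_n/B_n\to0$, then $p_n\sim U_n/(\sqrt\pi B_n)$.
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1/2)$ and let $m$ be the least index with $B_m\geq\varepsilon B_n$. For $k<n$ we have $B_{k+1}^2-B_k^2\leq\ell_k^2\leq a_n^2$. Hence $B_m/B_n\to\varepsilon$ and $m\to\infty$. Let $\PP^*$ and $\E^*$ denote conditioning on $\tau>m$. Under $\PP^*$, the variables $R_k,R_k'$ with $k\geq m$ keep their joint law and are independent of $\F_m$.

On $\{\tau>m\}$, both $|M_m|$ and $|M'_m|$ are at most $D_m+M_m^+ +(M_m')^-$. Lemma \ref{lem:two} gives $\E^*D_m^2\leq CB_m^2$. By (\ref{eq:harris}) and Lemma \ref{lem:mom}, the other two terms have second moments at most $B_m^2$ under $\PP^*$. For $k\geq m$, (\ref{eq:incr}) gives
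$$\E^*M_{k+1}^2\leq(1+2/k^2)\,\E^*M_k^2+2\ell_k^2.$$
As $\sum_{k<n}\ell_k^2\leq2B_n^2$, we conclude that $\E^*M_k^2\leq CB_n^2$ for $m\leq k\leq n$. The same holds for $M'$.

For $m\leq k\leq n$, write
$$D_k=D_m+\sum_{j=m}^{k-1}\ell_j(\xi_j'-\xi_j)+\sum_{j=m}^{k-1}\frac{\xi_j'M_j'-\xi_jM_j}j.$$
The last sum is a $\PP^*$-martingale with second moment at most $CB_n^2/m$. By Doob's inequality, its maximal absolute value is $o(B_n)$ in $\PP^*$-probability. The first sum has independent terms and is independent of $D_m$. By (\ref{eq:update}), its variance at $k=n$ satisfies $s_n^2\sim2(1-\varepsilon^2)B_n^2$. The fourth moments of its terms add up to at most $Ca_n^2B_n^2=o(s_n^4)$. Since $\Psi$ is Lipschitz, Lemma \ref{lem:fclt} yields
$$\frac{p_n}{p_m}=\PP^*\Big(\min_{m\leq k\leq n}D_k\geq0\Big)=\E^*\Psi(D_m/s_n)+o(1).$$

For $w\geq0$ we have $|\Psi(w)-\sqrt{2/\pi}\,w|\leq w^2$. Hence, by Lemma \ref{lem:two},
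$$p_n=\sqrt{\frac2\pi}\,\frac{U_m}{s_n}+O\Big(\frac{U_mB_m}{s_n^2}\Big)+o(p_m)=\frac{U_m}{\sqrt\pi B_n}\big(1+O(\varepsilon)+o(1)\big),$$
with absolute constants in the $O$-terms. By Lemmas \ref{lem:over} and \ref{lem:two},
$$0\leq U_n-U_m\leq a_np_m\leq10a_nU_m/B_m=o(U_m).$$
It remains to let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

We can now prove the main results of this section.

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Multiply the support by $n/\varphi'(1)$. The gaps $d_1,\ldots,d_{n-1}$ then lie in an interval $[c_1,c_2]\subset(0,\infty)$ that depends only on $\varphi$, and $d_k\to1$ for each fixed $k$. Also, $a_n=O(n)$ and $B_n^2\sim n^3\sigma^2/\varphi'(1)^2$. By Lemma \ref{lem:asy}, it suffices to show that $U_n$ has a finite positive limit that does not depend on $\varphi$.

For $2\leq k\leq n$ we have $B_k^2=\frac1k\sum_{i<j\leq k}(a_j-a_i)^2\geq c_1^2k(k^2-1)/12$. As $y_{k+1}-y_k\leq d_k$, Lemmas \ref{lem:two} and \ref{lem:T} give
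$$T_{k+1}\leq T_k\Big(1+\frac{10c_2}{B_k}+\frac1{k^2}\Big),\qquad2\leq k<n,$$
and $T_2=d_1/2$. Thus $U_k=O(1)$ and $p_k=O(k^{-3/2})$, uniformly in $2\leq k\leq n$. By Lemma \ref{lem:over}, uniformly in $2\leq m\leq n$,
\begin{equation}\label{eq:tail}
0\leq U_n-U_m\leq c_2\,\E[\tau;m<\tau\leq n]\leq c_2\Big(mp_m+\sum_{k=m}^{n-1}p_k\Big)=O(m^{-1/2}).
\end{equation}
For $\varphi(t)=t$, these bounds show that $\tau<\infty$ almost surely and that $U_n$ increases to
\begin{equation}\label{eq:kappa}
\kappa:=\E\Bigg[\frac{\sum_{j\leq\tau}(\tau-j)E_j}{\sum_{j\leq\tau}E_j}\Bigg]\in[1/3,\infty),
\end{equation}
where $\tau$ is defined with $a_k=k-1$.

For fixed $m$, the quantity $U_m$ is continuous in $d_1,\ldots,d_{m-1}$, by bounded convergence and because $\PP(Y_k=Y_k')=0$ for $k\geq2$. For general $\varphi$, it therefore tends to its value for unit gaps as $n\to\infty$. Letting $m\to\infty$ in (\ref{eq:tail}) gives $U_n\to\kappa$.
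\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nested}(i)]
By Lemmas \ref{lem:over} and \ref{lem:two}, $p_n\geq d_1/(CB_n)$. So $p_\infty=\lim p_n$ is positive if the increasing sequence $B_n$ is bounded. Suppose now that $B_n\to\infty$. We have $\E D_{\tau\wedge n}^2\leq\E D_n^2\leq2B_n^2$. For $m<n$, the Cauchy--Schwarz inequality gives
$$U_n-U_m=\E[-D_\tau;m<\tau\leq n]\leq B_n\sqrt{2(p_m-p_\infty)}.$$
Letting $n\to\infty$ in $p_n\leq10U_n/B_n$, we get $p_\infty\leq10\sqrt{2(p_m-p_\infty)}$ for every $m$. Hence $p_\infty=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nested}(ii)]
For $k\geq2$, put $h_k=y_k/B_k$ and $g_k=(y_{k+1}-y_k)/B_k$, so that $\Lambda_n=\sum_{k=2}^nh_k^3$. By (\ref{eq:update}), $h_k\to0$, and hence $g_k\to0$.

For $j\leq n$ we have $j\big((\bar a_n-a_j)^+\big)^2\leq B_n^2$, that is, $\bar a_n\leq a_j+B_n/\sqrt j$. Since $j$ is arbitrary, $a_n=y_n+\bar a_n=o(B_n)$. Lemmas \ref{lem:T} and \ref{lem:asy} now give $T_k\sim U_k\sim\sqrt\pi B_kp_k$ and
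\begin{equation}\label{eq:logT}
\log\frac{T_{k+1}}{T_k}=\Big(\frac1{\sqrt\pi}+o(1)\Big)g_k+O(k^{-2}).
\end{equation}
By (\ref{eq:update}),
$$g_k=h_{k+1}-h_k+\frac{y_{k+1}(B_{k+1}^2-B_k^2)}{B_kB_{k+1}(B_k+B_{k+1})}=h_{k+1}-h_k+\Big(\frac12+o(1)\Big)h_{k+1}^3.$$
Moreover, $y_{k+1}\geq ky_k/(k+1)$, so $g_k^-\leq h_k/k$. By H\"older's inequality, $\sum_{k=2}^{n}g_k^-\leq C\Lambda_n^{1/3}$.

If $\Lambda_n$ is bounded, these two facts give $\sum|g_k|<\infty$, and $\log T_n$ converges by (\ref{eq:logT}). Otherwise, both $\sum_{k=2}^{n-1}g_k$ and $\sum_{k=2}^{n-1}|g_k|$ are asymptotic to $\Lambda_n/2$, and (\ref{eq:logT}) gives $\log T_n\sim\Lambda_n/(2\sqrt\pi)$.
\end{proof}

\section{Supports of exponential growth}\label{sec:exp}

The variables $\zeta_k=k\log(R_k'/R_k)$ are independent, with the Laplace density $\frac12e^{-|t|}$. For $0<r<1$, consider the autoregressive sequence $Z_0=0$, $Z_k=rZ_{k-1}+\zeta_k$, and let
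$$\rho_N(r)=\PP(Z_1,\ldots,Z_N\geq0).$$
The generating function of these probabilities goes back to Larralde \cite{L} (see also \cite{ABRS}). We include a derivation for completeness.

\begin{lemma}\label{lem:ar}
For $0<r<1$ we have $\limsup_N\rho_N(r)^{1/N}=1/z(r)$.
\end{lemma}

\begin{proof}
For $|z|<1$ and $j\geq1$, let
$$F=\sum_{N\geq0}\rho_N(r)z^N,\qquad F_j=\sum_{N\geq0}\E\big[e^{-r^jZ_N};Z_1,\ldots,Z_N\geq0\big]z^N.$$
For $w\geq0$ and $0\leq u<1$,
$$\E\big[e^{-u(w+\zeta_1)};w+\zeta_1\geq0\big]=\frac{e^{-uw}-\frac12(1+u)e^{-w}}{1-u^2}.$$
Taking $w=rZ_N$, and $u=0$ or $u=r^j$, we obtain
$$(1-z)F=1-\frac z2F_1,\qquad F_j=1+\frac z{1-r^{2j}}\Big(F_{j+1}-\frac{1+r^j}2F_1\Big).$$
Let $e_j=z^j/\prod_{i=1}^j(1-r^{2i})$. Multiply the equation for $F_j$ by $e_{j-1}$ and sum over $j\geq1$. As $|F_j|\leq1/(1-|z|)$, the sum telescopes to
$$\frac{F_1}2\sum_{j\geq0}(1+r^j)e_j=\sum_{j\geq0}e_j.$$
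Euler's identity states that $\sum_{j\geq0}e_j=1/\Pi(z)$, where $\Pi(z)=\prod_{j\geq0}(1-r^{2j}z)$. Since $\Pi(z)=(1-z)\Pi(r^2z)$, it follows that
$$F=\frac{\Pi(rz)+\Pi(r^2z)}{\Pi(z)+\Pi(rz)}.$$
The numerator and the denominator are entire. On $[0,1/r)$ the numerator is positive, and by (\ref{eq:z}) the only zero of the denominator is $z(r)$. The coefficients of $F$ are nonnegative, so by Pringsheim's theorem its radius of convergence is $z(r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nested}(iii)]
By (\ref{eq:update}), $y_k\sim\sqrt{1-q^2}\,B_k$ and
$$d_k=(1+1/k)y_{k+1}-y_k\sim(1-q)y_{k+1}.$$
Thus $d_k/d_{k+1}\to q$ and $a_k\to\infty$. By the Stolz--Ces\`aro theorem, $a_k/a_{k+1}\to q$.

Put $W_k=k\log(Y_{k+1}'/Y_{k+1})$, so that $\tau>n$ if and only if $W_1,\ldots,W_{n-1}\geq0$. For $k\geq2$, the mean value theorem for $s\mapsto\log(e^s+d_k)$ gives
\begin{equation}\label{eq:W}
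W_k=k\log\frac{Y_k'+d_k}{Y_k+d_k}+\zeta_k=q_kW_{k-1}+\zeta_k,\qquad q_k=\frac k{k-1}\cdot\frac{Y_k^*}{Y_k^*+d_k},
\end{equation}
where $Y_k^*$ lies between $Y_k$ and $Y_k'$.

\emph{Upper bound.} Fix $r\in(q,1)$. Since $q_k\leq\frac k{k-1}a_k/a_{k+1}$, there is a deterministic $m\geq2$ with $q_k\leq r$ for all $k>m$. By (\ref{eq:W}), $W_m\leq c+\zeta_m$, where $c=m\log(a_{m+1}/d_m)$. Let $\zeta$ be an additional independent Laplace variable. On $\{\tau>n,\ r\zeta\geq c\}$, the autoregressive sequence with innovations $\zeta,\zeta_m,\ldots,\zeta_{n-1}$ dominates $0,W_m,\ldots,W_{n-1}$ term by term. Hence
$$p_n\,\PP(r\zeta\geq c)\leq\rho_{n-m+1}(r).$$
By Lemma \ref{lem:ar}, $\limsup p_n^{1/n}\leq1/z(r)$. Now let $r\downarrow q$.

\emph{Lower bound.} For $q=0$, use $p_n\geq2^{1-n}$. Otherwise fix $r\in(0,q)$ and $N\geq1$. Let $G_k=\{R_k\geq1-k^{-1/2}\}$, so that $\PP(G_k^c)\leq e^{-\sqrt k}$. Let $\eta_k$ be the value of $Y_k$ when $R_j=1-j^{-1/2}$ for all $j$. By (\ref{eq:unroll}), for every fixed $i$ and all $k>i$,
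$$a_k\geq\eta_k\geq(a_k-a_{k-i})\prod_{j=k-i}^{k-1}(1-j^{-1/2}).$$
As $a_{k-i}/a_k\to q^i$, it follows that $\eta_k\sim a_k$. On $\{\tau>k\}\cap G_1\cap\cdots\cap G_{k-1}$ we have $Y_k^*\geq Y_k\geq\eta_k$, and so $q_k\geq\eta_k/a_{k+1}$. Choose $m\geq2$ such that $\eta_k/a_{k+1}\geq r$ for $k\geq m$ and $\sum_{k\geq m}e^{-\sqrt k}\leq\rho_N(r)/2$.

Require that $G_k$ occurs and $\zeta_k\geq0$ for all $k<m$. This has positive probability and implies $\tau>m$. Split the indices $k\geq m$ into consecutive blocks of length $N$. Call a block good if all its events $G_k$ occur and the autoregressive sequence started from $0$ with the innovations of the block stays nonnegative. Blocks are good independently of each other and of $\F_m$, each with probability at least $\rho_N(r)/2$.

As long as the blocks are good, (\ref{eq:W}) shows by induction that $W_k$ dominates the autoregressive sequence of its block, and so is nonnegative. Hence $\liminf p_n^{1/n}\geq(\rho_N(r)/2)^{1/N}$. Taking the upper limit in $N$ gives $\liminf p_n^{1/n}\geq1/z(r)$. Now let $r\uparrow q$.
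\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:q}]
The case $q=0$ is (\ref{eq:fried}), and the case $q=1$ is Theorem \ref{thm:smooth} with $\varphi(t)=t$. In the other cases, take $d_k=q^{-k}$. If $q<1$, then $y_k\sim a_k\sim q^{1-k}/(1-q)$. By (\ref{eq:update}), $B_n/B_{n+1}\to q$, and Theorem \ref{thm:nested}(iii) applies. If $q>1$, then $a_k$ converges geometrically to a limit $a_\infty$, and $B_n^2\leq\sum_k(a_\infty-a_k)^2<\infty$. By Theorem \ref{thm:nested}(i), the nonincreasing sequence $p_n$ has a positive limit.
\end{proof}

\section{Discussion}

The value $2^{1-n}$ for the hazard rate order is the lower end of the range of the restrictiveness of the mean residual life order. The upper end tends to $1-\log2$, and equally spaced supports lie in between, at order $n^{-3/2}$. Since $\log B_n$ grows linearly in one regime and logarithmically in another, the spread $B_n$ of the support is what separates the exponential decay from the polynomial one.

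Three questions remain. We have no closed form for $\kappa$, and Remark \ref{rem:small} suggests that a formula for $p_n$ on $\{1,\ldots,n\}$ would not be simple. For $0<q<1$ we determined only the exponential rate, and not the subexponential factor. Finally, the overshoot identity of Lemma \ref{lem:over} uses the uniform law on the simplex, so other Dirichlet laws would need a substitute for it.

\end{document}
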